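# Bitwise Byzantine-tolerant SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

We study synchronous distributed SGD when Byzantine faults are counted per bit: in each bit position of the messages, the bits of up to $q$ of the $n$ workers may be flipped. Every transmitted number can then be wrong, and median-based aggregation fails. We give a linear-time rule on Gray-coded gradients that uses no redundant bits and has the optimal order of error for every $q<n/2$. With plain binary numbers, the best possible breakdown point is $1/4$. We also determine the cost of the median's guarantee that the output lies between the smallest and the largest correct value. For numbers with $M$ levels and a fault fraction $\varepsilon<1/4$, it costs $O(\log M)$ bits per number. For $1/4<\varepsilon<1/2$ and sufficiently many workers, $M^{\sqrt{4\varepsilon-1}+o(1)}$ bits per number are necessary and sufficient.

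## 1. Introduction

A guarantee of fault tolerance depends on the unit in which faults are counted. Arrange the gradients sent to a parameter server as the rows of a matrix. Blanchard et al. (2017) allow $q$ faulty rows. Xie, Koyejo and Gupta (2018) allow $q$ faulty entries in every column, and show that the marginal median and the mean around median still tolerate every $q<n/2$.

One of their experiments is a bit-flip attack. In each attacked dimension, all the flips are placed in one number, so they count as a single fault. The same flips could be spread over different workers, and each would then ruin a number of its own. This suggests a question. *What remains of Byzantine resilience if the budget $q$ applies to each bit position separately?*

```
             (a) classic     (b) dimensional     (c) bitwise
worker 1      ...  ...          xxx  ...          x.x  .x.
worker 2      xxx  xxx          ...  xxx          x..  .x.
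worker 3      ...  ...          ...  xxx          .x.  x..
worker 4      xxx  xxx          xxx  ...          .x.  ..x
worker 5      ...  ...          ...  ...          ..x  x.x
```

*Figure 1. Five workers each send two 3-bit numbers, and $q=2$. The attacker controls the bits marked x. In (c), no number arrives intact.*

The obvious defence is an error-correcting code for each number. If the code corrects a fraction $\beta$ of its bits, at most $q/\beta$ numbers per dimension are decoded wrongly, and the median applies when $q/\beta<n/2$. The Plotkin bound gives $\beta\le 1/4+o(1)$ for large codes. So this argument needs redundancy and stops at $q/n=1/8$.

Our results are as follows.

- **Optimal accuracy needs no redundancy.** The workers send Gray codes. The server overrules small minorities in each bit position and then averages. The squared error is $O(q/(n-2q))$ times the variance, which is the optimal order even against faulty rows (Theorems 2 and 3).
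- **The number format determines the breakdown point.** With plain binary or two's complement numbers, an error bound independent of the word length exists exactly when $q<n/4$ (Theorem 4).
- **The median's guarantee obeys a square-root law.** With many workers, keeping the output within the range of the correct values takes $M^{\sqrt{4q/n-1}+o(1)}$ bits per coordinate above $q=n/4$. The lower bound holds even if each worker has its own encoder and encodes its whole gradient jointly (Theorems 5 and 6, Corollary 1).

## 2. Model

In each round, worker $i\in[n]$ computes a stochastic gradient $v_i$. The server moves the parameters against an aggregate $Aggr$ of the messages it receives. We analyse one round and assume $1\le q<n/2$ throughout.

Each coordinate is stored on a uniform grid with $M\ge2$ levels. After a common shift and rescaling, $v_i\in\mathcal X^d$ with $\mathcal X=\{0,\dots,M-1\}$. Rounding noise is counted as part of the gradient noise.

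A *scheme of length $B$* consists of encoders $C_i:\mathcal X^d\to\{0,1\}^B$ and a rule that maps the $n$ received strings to $Aggr\in\mathbb R^d$. Schemes are deterministic. The attacker knows the scheme and all the gradients.

## 3. Byzantine Resilience

**Definition 1 (Bitwise Byzantine Model).** The server receives arbitrary strings $z_1,\dots,z_n\in\{0,1\}^B$ such that
$$\#\{i:(z_i)_j\ne C_i(v_i)_j\}\le q\qquad\text{for every position }j\in[B].$$

When each coordinate is sent in its own word, the classic and dimensional models are special cases of this one.

We consider two guarantees. The first adapts the criterion of Allouah et al. (2023). Since no row need survive, it refers to all $n$ gradients before corruption. Let $\bar v$ be their mean.

**Definition 2 (Robustness).** A scheme is *$(q,\kappa)$-robust* if, for all gradients and all attacks,
$$\|Aggr-\bar v\|^2\le\kappa\cdot\frac1n\sum_{i=1}^n\|v_i-\bar v\|^2 .$$

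Robustness gives the two conditions that define $(\alpha,q)$-Byzantine resilience in Blanchard et al. (2017) and Xie et al. (2018). Proofs of all statements are in the appendix.

**Lemma 1.** Let the gradients, in their original units, be i.i.d. copies of $G$, with $\mathbb EG=g$ and $\mathbb E\|G-g\|^2=d\sigma^2$. Suppose that $\sin\alpha:=\sqrt{\kappa d}\,\sigma/\|g\|<1$. Then a $(q,\kappa)$-robust scheme satisfies

(i) $\langle\mathbb E[Aggr],g\rangle\ge(1-\sin\alpha)\|g\|^2>0$;

(ii) $\mathbb E\|Aggr\|^r\le(1+\sqrt\kappa)^r\,\mathbb E\|G\|^r$ for $r=2,3,4$.

The second guarantee is the property of the median on which the analysis of Xie et al. (2018, Lemma 4) rests. In approximate agreement it is called validity (Dolev et al., 1986).

**Definition 3 (Validity).** A scheme is *$q$-valid* if, for all gradients, all attacks and all $k\in[d]$,
$$\min_i\,(v_i)_k\le Aggr_k\le\max_i\,(v_i)_k .$$

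In the dimensional model, the coordinate-wise median has both properties. Under bitwise faults, it has neither.

**Theorem 1.** Let $d=1$ and $M=2^b$, with $qb\ge n$. Suppose that the workers use a bijective $b$-bit code, and that the server decodes each word and outputs a point in the convex hull of the decoded numbers. Then the scheme is neither $q$-valid nor $(q,\kappa)$-robust for any $\kappa$. With plain binary numbers, its error can be at least $2^{b-\lceil n/q\rceil}$ when all gradients are equal.

This covers averaging, Krum, the trimmed mean, and the three rules of Xie et al. (2018). With 20 workers and 32-bit words, it already applies at $q=1$.

## 4. Bit-level Aggregation

### 4.1 Gray-coded Mean

Let $M=2^b$. The reflected Gray code is $\Gamma(x)=x\oplus\lfloor x/2\rfloor$, where $\oplus$ is the bitwise exclusive or. It is a bijection from $\mathcal X$ to $\{0,1\}^b$, and consecutive integers receive words that differ in one position.

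**Definition 4 (GrayMean).** Each worker sends $\Gamma$ of each coordinate. The server takes two steps.

1. In every position where the less frequent bit occurs at most $2q$ times, it sets all $n$ bits to the more frequent one, with ties resolved to 0. It leaves the other positions unchanged.
2. It decodes the resulting words and outputs the average of the $n$ vectors.

For $q\ge n/4$, this is simply a majority vote in each position.

**Theorem 2.** For every $q<n/2$, GrayMean is $(q,\kappa)$-robust with $\kappa=3600\,q/(n-2q)$.

By Lemma 1, GrayMean is resilient when $\eta\sqrt d\,\sigma<\|g\|$, where $\eta=60\sqrt{q/(n-2q)}$. The bound does not depend on $b$, although the attacker can reach $b$ times as many numbers as in the dimensional model. The usual two-point argument shows that only the constant can be improved.

**Theorem 3.** If $M\ge3$, every $(q,\kappa)$-robust scheme, of any length, has $\kappa\ge2q/(n-2q)$. This holds even if the faults are confined to $q$ rows.

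### 4.2 Plain Binary Numbers

If the workers' format cannot be changed, the server can convert the received words to Gray code. This doubles the fault budget, and no other rule avoids the loss.

**Theorem 4.** Suppose that each coordinate is sent as a plain binary or two's complement word of $b$ bits.

(a) If $q<n/4$, some rule is $(q,\kappa)$-robust with $\kappa=7200\,q/(n-4q)$. Any $\kappa$ that is achievable for all $b$ is at least $4q/(n-4q)$.

(b) If $q\ge n/4$, every $(q,\kappa)$-robust rule has $\kappa\ge(2^b-2)^2$.

### 4.3 The Price of Validity

Let $B^*=B^*(M,d,n,q)$ be the smallest length of a $q$-valid scheme. It depends only on the order of the $M$ levels, so the results of this subsection also apply to floating-point numbers. Put
$$\delta=\frac{4q}{n}-1,\qquad D(p\,\|\,p')=p\ln\frac p{p'}+(1-p)\ln\frac{1-p}{1-p'} .$$

**Theorem 5.** Let $M\ge16$. There is an absolute constant $c$ such that the following hold.

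(a) If $\delta<0$, then $B^*\le d\,\lceil4\delta^{-2}\ln M\rceil$.

(b) If $\delta\ge0$, then $B^*\le d\,M^{\sqrt\delta}\exp\big(c\sqrt{\ln M\,\ln\ln M}\big)$.

(c) If $\delta\ge0$, then $B^*\le d\,\big\lceil4n^3\ln M\cdot\exp\big(nD(\tfrac{1+\delta}2\|\tfrac12)\big)\big\rceil$.

In (a) and (b), all workers and all coordinates use the same code.

**Theorem 6.** Let $\delta>0$, $0<s<\sqrt\delta$ and $M^s\ge1000$. Then
$$B^*\ge\min\left\{\frac{d\,M^s}{5000\ln M},\ \ \frac12\exp\Big(nD\big(\tfrac{1+\delta}2\,\big\|\,\tfrac{1+s^2}2\big)\Big)\right\}.$$

Together these give the exact exponent, both for many workers and for few.

**Corollary 1.** Let $M\to\infty$ and $q/n\to\varepsilon\in(1/4,1/2)$.

(i) If $n/\ln(dM)\to\infty$, then
$$B^*=d\cdot M^{\sqrt{4\varepsilon-1}+o(1)}.$$

(ii) If $\ln(d\ln M)=o(n)$ and $n=o(\ln M)$, then $B^*=\exp\big(nD(2\varepsilon\|\tfrac12)+o(n)\big)$.

The square root arises as follows. To tell numbers below a threshold $t$ from numbers above it, the server needs positions in which their bits disagree with frequency more than $2q/n=(1+\delta)/2$. Consider a position that is tailored to a random fraction $s$ of the digits of $t$. It compares a given number with $t$ with probability $s$, and outputs a random bit otherwise. Two numbers on opposite sides of $t$ then disagree with probability about $(1+s^2)/2$, so $s=\sqrt\delta$ is enough. Serving all thresholds takes about $M^s$ positions. The lower bound uses the exponential integrability of conjugate functions, whose sharp constant $\pi/2$ gives the same exponent.

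### 4.4 Time Complexity

GrayMean counts the ones in each position and decodes by a running exclusive or. It takes $O(ndb)$ time, which is linear in the size of its input. It treats coordinates separately, so servers that hold different coordinates need not communicate. The schemes of Theorem 5 come from probabilistic arguments, and we make no claim about their running time.

## 5. Discussion

Bitwise faults separate two guarantees that the median provides together in the earlier models. Take the fault fraction $0.3$, which Xie et al. (2018) use in two of their experiments, and let the number of workers be large. Error of the optimal order then needs $\log_2M$ bits per number. An output that never leaves the range of the correct values needs about $M^{0.447}$ bits.

The results have three limitations. Theorems 2 and 4 concern fixed-point formats. Their constants are not optimized, and we report no experiments. Finally, we do not determine the exact exponent of $B^*$ when $n$ is of the same order as $\ln M$.

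## 6. Related Works

The closest work is Xie et al. (2018), whose fault model we refine. Its statistical counterpart is cellwise contamination (Alqallaf et al., 2009; Liu et al., 2021). In all of these, a number is either correct or arbitrary. We know of no earlier treatment of a budget per bit position for aggregating unequal numbers. Our results relate to other work as follows.

- **Optimal robustness coefficients.** For faulty rows, Allouah et al. (2023) prove the lower bound $q/(n-2q)$. They show that the trimmed mean, analysed earlier by Yin et al. (2018), attains this order when $q/n$ is bounded away from $1/2$. Bareilles et al. (2026) sharpen the criterion. Theorem 3 is that lower bound in our normalization. Theorem 2 attains it against an attacker who may corrupt every number.
- **Voting on bits.** Bitwise voting among identical replicas goes back to von Neumann (1956). SignSGD votes on one bit per coordinate (Bernstein et al., 2019), and Paz et al. (2026) compute the exact coefficient of that vote. With one-bit words, the bitwise and dimensional models coincide.
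- **Gray codes.** Metastability-containing circuits use the fact that two consecutive Gray words form a subcube (Friedrichs et al., 2018; Bund et al., 2020). Lemma 3 applies this fact at every scale. Robust Gray codes (Lolck and Pagh, 2024; Guruswami and Wang, 2024) add redundancy to protect a single number against random flips.
- **Coding and the greater-than function.** Theorem 5(a) is the Gilbert–Varshamov argument, and the threshold $1/4$ corresponds to the Plotkin bound. Theorem 5(b) borrows prefix fingerprints from Nisan (1993) and the sampling of seeds from Newman (1991). The hard distribution in Theorem 6 is modelled on the Hilbert-matrix distribution with which Srinivasan and Yehudayoff (2023) determine the discrepancy of greater-than. They use an $L^2$ bound. We need tail bounds, and use a variance-sensitive form of Zygmund's inequality.

## 7. Conclusion

The breakdown point $1/2$ and the optimal order of error both survive when Byzantine faults are counted per bit, provided that the gradients are Gray-coded. The range guarantee of the median survives at logarithmic length for fault fractions below $1/4$. Above that point, with many workers, its cost is polynomial in the number of levels, with exponent $\sqrt{4q/n-1}$.

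## 8. Appendix

### 8.1 Bitwise Byzantine Resilience

Call two tuples of gradients $v,v'$ *confusable* if some attack on $v$ and some attack on $v'$ produce the same received strings. Say that position $j$ *separates* them if $C_i(v_i)_j\ne C_i(v'_i)_j$ for more than $2q$ indices $i$. Write $\sigma_v^2=\frac1n\sum_i\|v_i-\bar v\|^2$.

**Lemma 2.**

(a) Two tuples are confusable if and only if no position separates them.

(b) In a $(q,\kappa)$-robust scheme, confusable tuples satisfy $\|\bar v-\bar v'\|\le\sqrt\kappa\,(\sigma_v+\sigma_{v'})$.

(c) Given encoders admit a $q$-valid rule if and only if every pair $v,v'$ with $\max_i(v_i)_k<\min_i(v'_i)_k$ for some $k$ is separated by some position.

*Proof.* (a) Two columns have a common word within Hamming distance $q$ exactly when their distance is at most $2q$. The attacker chooses each column independently.

(b) Apply the triangle inequality through the common output.

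(c) A confusable pair with disjoint ranges in some coordinate leaves no valid output. Conversely, suppose that there is no such pair. Fix the received strings and a coordinate $k$. Each tuple that could have produced these strings gives an interval $[\min_i(v_i)_k,\max_i(v_i)_k]$. These finitely many intervals intersect pairwise, so the largest left endpoint lies in all of them. Output that point. ∎

**Proof of Lemma 1.** The inequality in Definition 2 is unchanged by a common shift and rescaling, so it holds in the original units.

*Condition (i).* We have $\mathbb E\bar v=g$ and $\mathbb E\sigma_v^2\le d\sigma^2$. Hence
$$\|\mathbb E[Aggr]-g\|^2\le\mathbb E\|Aggr-\bar v\|^2\le\kappa d\sigma^2=\sin^2\alpha\,\|g\|^2 .$$
The Cauchy–Schwarz inequality gives (i).

*Condition (ii).* Both $\|\bar v\|$ and $\sigma_v$ are at most $(\frac1n\sum_i\|v_i\|^2)^{1/2}$. For $r\ge2$, Jensen's inequality then gives $\|Aggr\|^r\le(1+\sqrt\kappa)^r\frac1n\sum_i\|v_i\|^r$. Take expectations. ∎

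**Proof of Theorem 1.** Let all gradients be 0, so that both guarantees require the output 0. Split the workers into $\lceil n/q\rceil\le b$ groups of size at most $q$. In the $h$th group, flip the $h$th most significant bit. Every decoded number is now at least 1, and so is the output. With plain binary numbers, every decoded number is at least $2^{b-\lceil n/q\rceil}$. ∎

### 8.2 Gray-coded Mean

Number the positions $0,\dots,b-1$, starting from the least significant. The next lemma places every interval inside a subcube that is not much longer.

**Lemma 3.** Let $I\subseteq\mathcal X$ be an interval of diameter $r$. There are an interval $W\supseteq I$ of diameter at most $4r$, a set $F$ of positions, and weights $w_j\ge0$ with $\sum_{j\in F}w_j\le8r$, such that:

(a) $\Gamma(W)$ is the set of all words with certain prescribed bits outside $F$;

(b) $|x-y|\le\sum_{j\in F}w_j\,\mathbf 1[\Gamma(x)_j\ne\Gamma(y)_j]$ for all $x,y\in W$.

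*Proof.* If $r=0$, take $W=I$ and $F=\emptyset$. Otherwise let $\ell=\min\{\lceil\log_2r\rceil,b-1\}$, so that $2^\ell<2r$. Cut $\mathcal X$ into the blocks $[a2^\ell,(a+1)2^\ell)$. There are at least two blocks, and $I$ meets at most two. Let $W\supseteq I$ be the union of two adjacent blocks $a$ and $a+1$. Its diameter is less than $2^{\ell+1}<4r$.

For every $h$, the bits of $\Gamma(x)$ in positions $h$ and above spell $\Gamma(\lfloor x/2^h\rfloor)$. So $\Gamma$ maps block $a$ onto the set of all words whose upper part is $\Gamma(a)$. The upper parts $\Gamma(a)$ and $\Gamma(a+1)$ differ in a single position $p\ge\ell$. This proves (a) with $F=\{0,\dots,\ell-1\}\cup\{p\}$.

Put $w_j=2^{j+1}$ for $j<\ell$, and $w_p=2^{\ell+1}$. These sum to less than $2^{\ell+2}<8r$. Let $x\ne y$ lie in $W$. If their words differ at $p$, then $|x-y|<w_p$. Otherwise let $j<\ell$ be the highest position where they differ. Then $\lfloor x/2^{j+1}\rfloor=\lfloor y/2^{j+1}\rfloor$, so $|x-y|<w_j$. ∎

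**Proof of Theorem 2.** Both sides of Definition 2 are sums over coordinates, so we may take $d=1$. Let $x_1,\dots,x_n$ be the correct values, and let $y_1,\dots,y_n$ be the numbers decoded in step 2. Put
$$\Delta_i=|x_i-\bar x|,\qquad m=\min\{q,\lceil n/2\rceil-q-1\}\ge0 .$$
Let $O$ contain $m$ indices with the largest $\Delta_i$, and let $T$ be the average of the $m+1$ largest $\Delta_i$. Then $\Delta_i\le T$ for $i\notin O$. So the values $x_i$ with $i\notin O$ span an interval $I$ of diameter at most $2T$. Take $W$, $F$ and $w_j$ from Lemma 3.

*All $y_i$ lie in $W$.* In a position outside $F$, every worker outside $O$ sent the prescribed bit. So at most $q+m$ received bits differ from it. Since $q+m\le2q$ and $q+m<n/2$, step 1 sets the whole column to the prescribed bit. Lemma 3(a) gives $y_i\in W$.

*Workers outside $O$.* In each position, the attacker changes at most $q$ bits and step 1 changes at most $2q$. By Lemma 3(b),
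$$\sum_{i\notin O}|y_i-x_i|\le3q\sum_{j\in F}w_j\le48qT .$$

*Workers in $O$.* Fix $i_0\notin O$. For $i\in O$,
$$|y_i-x_i|\le|y_i-x_{i_0}|+\Delta_{i_0}+\Delta_i\le9T+\Delta_i .$$
These terms sum to at most $9mT+(m+1)T\le11qT$.

Hence $|Aggr-\bar x|\le60qT/n$. By the Cauchy–Schwarz inequality, $T^2\le n\sigma_x^2/(m+1)$. Also
$$m+1\ge\min\Big\{q,\frac{n-2q}2\Big\}\ge\frac{q(n-2q)}n .$$
Together these give $|Aggr-\bar x|^2\le3600\,q\,\sigma_x^2/(n-2q)$. ∎

**Proof of Theorem 3.** Hold all coordinates but one constant. Let $x$ have $2q$ entries equal to 0, followed by $n-2q$ entries equal to 1. Obtain $y$ by replacing each 0 with 2. The tuples differ in $2q$ rows, so they can be confused by changing $q$ rows of each. With $p=2q/n$, their means differ by $2p$ and both variances equal $p(1-p)$. As in Lemma 2(b), $2p\le2\sqrt{\kappa p(1-p)}$. Thus $\kappa\ge p/(1-p)=2q/(n-2q)$. ∎

### 8.3 Plain Binary Numbers

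**Proof of Theorem 4.** Up to a shift of the values, two's complement is plain binary with the top bit complemented. So it suffices to treat plain binary.

Each Gray bit is the exclusive or of at most two binary bits. Applying this map to the received words yields Gray words with at most $2q$ faults per position. If $q<n/4$, Theorem 2 with budget $2q$ gives the upper bound in (a).

For the lower bounds, hold all coordinates but one constant and put $N=2^{b-1}$. The words of $N-1=01\cdots1$ and $N=10\cdots0$ have disjoint supports.

(a) Let $x$ consist of $2q$ copies of $N-1$, followed by $n-2q$ copies of $N$. Obtain $y$ by replacing the first $4q$ entries with 0. At most $2q$ rows differ in each position, so the tuples are confusable. With $p=4q/n$, Lemma 2(b) gives
$$p(N-1)\le\sqrt\kappa\,\Big(\tfrac12+N\sqrt{p(1-p)}\Big).$$
Letting $b\to\infty$ gives $\kappa\ge p/(1-p)=4q/(n-4q)$.

(b) Let $x$ consist of $\lceil n/2\rceil$ copies of $N-1$ and $\lfloor n/2\rfloor$ copies of $N$, and let $y$ be all zeros. At most $\lceil n/2\rceil\le2q$ rows differ in each position. Lemma 2(b) gives $N-1\le\sqrt\kappa/2$. ∎

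### 8.4 Validity: Upper Bounds

We encode each coordinate separately, so it suffices to treat $d=1$.

**Lemma 4.** Let all workers use the code $C$. Suppose that for each $t\in\{1,\dots,M-1\}$ there is a distribution on positions $j$ such that
$$\Pr_j\big[C(x)_j\ne C(y)_j\big]>\frac{1+\delta}2\qquad\text{for all }x<t\le y .$$
Then there is a $q$-valid rule.

*Proof.* Suppose that $\max_ix_i<\min_iy_i=t$. Under the distribution for $t$, the expected number of rows that differ in position $j$ exceeds $n(1+\delta)/2=2q$. So some position separates the tuples, and Lemma 2(c) applies. ∎

**Proof of Theorem 5(a).** Choose $M$ independent uniform words of length $b=\lceil4\delta^{-2}\ln M\rceil$. By Hoeffding's inequality, a given pair is at distance at most $(1+\delta)b/2$ with probability at most $e^{-b\delta^2/2}\le M^{-2}$. So some code has no such pair. Apply Lemma 4 with the uniform distribution. ∎

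**Proof of Theorem 5(b).** Put
$$K=\Big\lceil\sqrt{\ln M/\ln\ln M}\Big\rceil\ge2,\qquad A=\lceil M^{1/K}\rceil,\qquad m=\lceil\sqrt\delta K\rceil+2,\qquad H=16K^2 .$$
If $m>K$, then $\sqrt\delta>1-3/K$. In that case the unary code $x\mapsto(\mathbf 1[x\ge t])_{t=1}^{M-1}$ satisfies Lemma 4 and has length at most $M^{\sqrt\delta+3/K}$, which suffices. Assume from now on that $m\le K$.

Write each $x\in\mathcal X$ in base $A$ with digits $x[1],\dots,x[K]$, most significant first. Let $x[{<}\ell]$ denote its first $\ell-1$ digits.

*The bits of the code.* A *seed* $\omega=(\Lambda,h,\rho)$ has three parts:

- an $m$-element set $\Lambda\subseteq[K]$;
- a function $h$ from digit strings of length less than $K$ to $[H]$;
- a function $\rho:\mathcal X\to\{0,1\}$.

A *tag* $\theta$ assigns a digit $a_\ell$ and a value $c_\ell\in[H]$ to each $\ell\in\Lambda$. To compute the bit $f_{\omega,\theta}(x)$, go through $\ell\in\Lambda$ in increasing order and apply the first case that holds:

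1. If $h(x[{<}\ell])\ne c_\ell$, stop and output $\rho(x)$.
2. If $x[\ell]<a_\ell$, stop and output 0.
3. If $x[\ell]>a_\ell$ or $\ell=K$, stop and output 1.
4. Otherwise continue.

If the scan ends without stopping, output $\rho(x)$.

*One threshold.* For a threshold $t$, let $\theta(t)$ be the tag with $a_\ell=t[\ell]$ and $c_\ell=h(t[{<}\ell])$. Choose the three parts of $\omega$ independently and uniformly, and write $f=f_{\omega,\theta(t)}$. Let $e(x)$ be the first level at which $x$ differs from $t$, with $e(t)=K$. Define
$$f^\circ(x)=\begin{cases}\mathbf 1[x\ge t]&\text{if }e(x)\in\Lambda,\\ \rho(x)&\text{otherwise.}\end{cases}$$

The scan passes all levels before $e(x)$. If $e(x)\in\Lambda$, it stops there and outputs $\mathbf 1[x\ge t]$. If $e(x)\notin\Lambda$, it either ends or reaches a later level $\ell$, at which $x[{<}\ell]\ne t[{<}\ell]$. At that level, case 1 applies except with probability $1/H$. Hence $\Pr[f(x)\ne f^\circ(x)]\le1/H$.

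Let $x<t\le y$. If $e(x)$ and $e(y)$ both lie in $\Lambda$, then $f^\circ(x)\ne f^\circ(y)$. For any other $\Lambda$, the two bits differ with probability $1/2$ over $\rho$. Whether or not $e(x)=e(y)$,
$$\Pr[e(x),e(y)\in\Lambda]\ge\frac{m(m-1)}{K(K-1)}\ge\Big(\frac{m-1}K\Big)^2\ge\delta+\frac1{K^2}.$$
Therefore
$$\Pr[f(x)\ne f(y)]\ge\frac{1+\delta}2+\frac1{2K^2}-\frac2H=\frac{1+\delta}2+\frac3{8K^2}.$$

*All thresholds.* Draw $N=\lceil11K^4\ln M\rceil$ independent seeds, and fix a triple $x<t\le y$. Consider the event that $f_{\omega,\theta(t)}(x)\ne f_{\omega,\theta(t)}(y)$ for at most a fraction $(1+\delta)/2$ of the seeds. By Hoeffding's inequality, it has probability at most $\exp(-9N/(32K^4))<M^{-3}$. Fix a list of seeds for which it occurs for no triple.

The code has one position $f_{\omega,\theta}$ for each seed in the list and each tag. Lemma 4 applies, with the uniform distribution on the $N$ positions $(\omega,\theta(t))$. The length is $b=N(AH)^m$. Since $A\le2M^{1/K}$ and $m\le\min\{K,\sqrt\delta K+3\}$,
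$$\ln b\le\sqrt\delta\ln M+\frac{3\ln M}K+K\ln(32K^2)+\ln N=\sqrt\delta\ln M+O\big(\sqrt{\ln M\ln\ln M}\big).\qquad∎$$

**Proof of Theorem 5(c).** Choose all the bits $C_i(x)_j$ independently and uniformly. Fix two tuples with $x_i\ne y_i$ for every $i$. The positions separate them independently, each with probability
$$p\ge2^{-n}\binom n{2q+1}\ge\frac{2^{-n}}n\binom n{2q}\ge\frac{\exp\big(-nD(\frac{1+\delta}2\|\frac12)\big)}{n(n+1)} .$$
The last step is the standard entropy bound on a binomial coefficient. There are fewer than $M^{2n}$ such pairs of tuples. So any length $b\ge2n\ln M/p$ separates all of them with positive probability. Apply Lemma 2(c) and $n(n+1)\le2n^2$. ∎

### 8.5 Validity: Lower Bound

The conjugate of a real, Lipschitz, $M$-periodic function $\varphi$ is
$$\tilde\varphi(\tau)=\frac1M\int_0^{M/2}\big(\varphi(\tau-u)-\varphi(\tau+u)\big)\cot\frac{\pi u}M\,du .$$
We use the following classical fact (Zygmund, 1959). There is a function $P$, analytic in the unit disc and continuous on its closure, such that $P(e^{2\pi\mathrm i\tau/M})=\varphi(\tau)+\mathrm i\tilde\varphi(\tau)$ and $P(0)$ is the mean $\bar\varphi$ of $\varphi$.

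The next lemma follows Zygmund's proof of exponential integrability, keeping track of the variance.

**Lemma 5.** Let $|\varphi|\le1$, let $\tau$ be uniform on a period, and let $V$ be the variance of $\varphi(\tau)$. For $0\le\lambda<\pi/2$,
$$\mathbb E\big[\cosh(\lambda\tilde\varphi(\tau))-1\big]\le\frac{\lambda^2V}{2\cos\lambda}.$$

*Proof.* The mean value property of $\operatorname{Re}\cos(\lambda P)$ gives $\mathbb E[\cos(\lambda\varphi)\cosh(\lambda\tilde\varphi)]=\cos(\lambda\bar\varphi)$. Hence
$$\mathbb E\big[\cos(\lambda\varphi)\,(\cosh(\lambda\tilde\varphi)-1)\big]=\cos(\lambda\bar\varphi)-\mathbb E\cos(\lambda\varphi)\le\lambda^2V/2,$$
by Taylor's theorem at $\bar\varphi$. Finally, $\cos(\lambda\varphi)\ge\cos\lambda>0$. ∎

**Proof of Theorem 6.** Fix a $q$-valid scheme of length $B$. We draw two random tuples whose ranges are disjoint in one coordinate, and show that any single position is unlikely to separate them. Put
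$$L=\ln\frac{\sin(\pi/4)}{\sin(\pi/M)} .$$
Then $M/5\le e^L\le M$. Since $M\ge1000$, we have $L>1$.

*Step 1: the random tuples.* Choose $k$ uniformly from $[d]$. Independently, choose $\tau$ uniformly from the real interval $J=[M/4,\,3M/4-1]$, which has length at least $M/3$. Given $(k,\tau)$, make all of the following choices independently.

- Draw $u_i$ and $u'_i$, for $i\in[n]$, from the probability density $\frac{\pi}{LM}\cot\frac{\pi u}M$ on $(1,M/4)$.
- Let $(v_i)_k$ and $(v'_i)_k$ be unbiased random roundings of $\tau-u_i$ and $\tau+u'_i$ to adjacent integers.
- Draw every other coordinate of $v_i$ and of $v'_i$ uniformly from $\mathcal X$.

All these values lie in $\mathcal X$, and $(v_i)_k<\tau<(v'_i)_k$ for every $i$. By Lemma 2(c), some position always separates $v$ from $v'$. Therefore
$$1\le\sum_{j=1}^B\Pr[\,j\text{ separates }v,v'\,].\tag{1}$$

*Step 2: one position.* Fix $j$, and write bits as $\pm1$. For $X$ uniform on $\mathcal X^d$, put
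$$\varphi_{ik}(x)=\mathbb E\big[C_i(X)_j\mid X_k=x\big],\qquad V_{ik}=\operatorname{Var}\varphi_{ik}(X_k).$$
The centred variables $\varphi_{ik}(X_k)-\mathbb E\,C_i(X)_j$, for $k\in[d]$, are projections of $C_i(X)_j$ onto mutually orthogonal subspaces. By Bessel's inequality,
$$\sum_{k=1}^dV_{ik}\le1.\tag{2}$$

Extend $\varphi_{ik}$ to the integers with period $M$, and then to the reals by linear interpolation. The extension is 2-Lipschitz and bounded by 1 in absolute value. It has the same mean, and by convexity its variance is at most $V_{ik}$.

Condition on $(k,\tau)$. The $2n$ bits $C_i(v_i)_j$ and $C_i(v'_i)_j$ are then independent. Because the rounding is unbiased, their means are
$$a_i=\mathbb E\,\varphi_{ik}(\tau-u_i),\qquad a'_i=\mathbb E\,\varphi_{ik}(\tau+u'_i).$$
Put $s_i=(a_i-a'_i)/2$ and $S=(\frac1n\sum_is_i^2)^{1/2}$. The two bits in row $i$ differ with probability
$$\frac{1-a_ia'_i}2\le\frac{1+s_i^2}2 .$$
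If $S\le s$, these probabilities average at most $(1+s^2)/2$, which is less than $(1+\delta)/2=2q/n$. The relative-entropy form of Hoeffding's inequality (Hoeffding, 1963, Theorem 1) then gives
$$\Pr[\,j\text{ separates }v,v'\text{ and }S\le s\,]\le\exp\Big(-nD\big(\tfrac{1+\delta}2\,\big\|\,\tfrac{1+s^2}2\big)\Big).\tag{3}$$

*Step 3: $S$ is rarely large.* Split the integral that defines $\frac\pi2\tilde\varphi_{ik}(\tau)$ into three ranges.

- The range $(1,M/4)$ contributes exactly $Ls_i$.
- On $(0,1)$, the difference of the two values of $\varphi_{ik}$ is at most $4u$ in absolute value, and the cotangent is at most $M/(\pi u)$. This range contributes at most 2 in absolute value.
- On $(M/4,M/2)$, the difference is at most 2 in absolute value. This range contributes at most $\ln\sqrt2$ in absolute value.

Thus $|\frac\pi2\tilde\varphi_{ik}(\tau)-Ls_i|\le2.5$. Put $Q=(\frac1n\sum_i\tilde\varphi_{ik}(\tau)^2)^{1/2}$. The triangle inequality gives $\frac\pi2Q\ge LS-2.5$.

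Let $\lambda=\frac\pi2(1-1/L)$, so that $\cos\lambda=\sin\frac\pi{2L}\ge1/L$. If $S>s$, then
$$\lambda Q\ge(1-1/L)(Ls-2.5)\ge Ls-3.5 .$$
In that case $e^{\lambda Q}\ge M^s/(5e^{3.5})\ge M^s/166\ge4$, and so
$$\cosh(\lambda Q)-1\ge\tfrac14e^{\lambda Q}\ge M^s/664 .$$

The function $w\mapsto\cosh(\lambda\sqrt w)$ is convex on $[0,\infty)$, since its power series has nonnegative coefficients. Hence
$$\cosh(\lambda Q)-1\le\frac1n\sum_i\big(\cosh(\lambda\tilde\varphi_{ik}(\tau))-1\big).$$
The interval $J$ covers at least a third of a period. For fixed $k$, Lemma 5 therefore bounds the expectation of the right side by $\frac{3\pi^2}8L\cdot\frac1n\sum_iV_{ik}$. Apply Markov's inequality, average over $k$, and use (2):
$$\Pr[S>s]\le\frac{664}{M^s}\cdot\frac{3\pi^2}8\cdot\frac Ld\le\frac{2500\ln M}{d\,M^s}.\tag{4}$$

*Step 4: summing over positions.* By (1), (3) and (4),
$$1\le B\left(\frac{2500\ln M}{d\,M^s}+\exp\Big(-nD\big(\tfrac{1+\delta}2\,\big\|\,\tfrac{1+s^2}2\big)\Big)\right).$$
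One of the two terms in the parentheses is therefore at least $1/(2B)$, which proves the theorem. ∎

**Proof of Corollary 1.** Fix $s\in(0,\sqrt{4\varepsilon-1})$. Theorem 6 applies for all large $M$, and the divergence in it tends to $D(2\varepsilon\|\frac{1+s^2}2)>0$.

(i) The second term of the minimum is $e^{\Omega(n)}$, which eventually exceeds $dM$. So $B^*\ge dM^{s-o(1)}$. Let $s\uparrow\sqrt{4\varepsilon-1}$. Theorem 5(b) gives the matching upper bound.

(ii) The second term is $e^{O(n)}=M^{o(1)}$, so it is eventually the smaller one. Thus $\ln B^*\ge nD(2\varepsilon\|\frac{1+s^2}2)-o(n)$. Let $s\downarrow0$. Theorem 5(c) gives the matching upper bound. ∎
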